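\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sos}{\leq_{\mathrm{sos}}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

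\title{Agnostic Learning of Halfspaces under Heavy-Tailed Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial regression agnostically learns halfspaces under log-concave marginals. Bun and Steinke asked whether log-concavity can be relaxed to allow heavier tails, and showed that polynomials of any degree then fail to approximate halfspaces. We answer their question in the affirmative, with an algorithm that runs in polynomial time for every fixed excess error $\eps$. If the marginal is the image of a Gaussian under an \emph{arbitrary unknown} polynomial map of constant degree, we learn halfspaces on $\R^n$ to error $\opt+\eps$ in time $n^{\poly(1/\eps)}$. The same holds for any function of constantly many constant-degree polynomial threshold functions. Assuming anti-concentration, we also handle all marginals dominated by such an image in the convex order, and all Sobolev images of a Gaussian, which need not have a third moment. The algorithm computes its features from unlabeled data by semidefinite programming. Its analysis rests on a form of outlier removal in which the weight of an example is a polynomial in the unknown weight vector.
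\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An agnostic learner must compete with the best concept in a class, whatever the labels may be. For halfspaces, this is believed to be intractable when the examples are also arbitrary~\cite{Dan16}. A basic goal is therefore to identify the marginal distributions that allow efficient learning.

\begin{definition}[Agnostic Learning]
Let $\mathcal C$ be a class of functions from $\R^n$ to $\{\pm1\}$. The learner receives i.i.d.\ samples from an unknown distribution $D$ on $\R^n\times\{\pm1\}$, whose marginal $D_\x$ belongs to a specified family. With probability $9/10$, it must output a hypothesis $h$ with $\pr[h(\x)\ne y]\le\opt+\eps$, where $\opt=\inf_{f\in\mathcal C}\pr[f(\x)\neq y]$. Our running times also bound the number of samples and the time to evaluate $h$.
\end{definition}

The standard method is $L^1$ polynomial regression~\cite{KKMS08}. It learns halfspaces in time $n^{O(1/\eps^2)}$ under the Gaussian, where it is optimal among Statistical Query (SQ) algorithms~\cite{DKPZ21}. It runs in time $n^{O_\eps(1)}$ under log-concave marginals~\cite{KKMS08} and under smoothed sub-exponential marginals~\cite{KM13}.

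Exponential tails are essentially the limit of this method. Bun and Steinke~\cite{BS15} proved that, under any density bounded below by $c\exp(-|t|^\gamma)$ with $\gamma<1$, the sign function has positive $L^1$-distance from the space of \emph{all} polynomials. For the cube of a single Gaussian, this distance is at least $1/\sqrt2$ (Appendix~\ref{app:cube}). They concluded that new techniques are needed for the following question.

\begin{center}
\emph{Can log-concavity be relaxed, so as to allow heavy tails,\\ in efficient agnostic learning of halfspaces?}
\end{center}

\noindent Klivans and Meka~\cite{KM13} raised a stronger possibility: that functions of halfspaces are learnable under \emph{every} marginal, once it is perturbed by Gaussian noise with covariance comparable to its own.

\subsection{Our Contributions}

We answer the question of Bun and Steinke in the affirmative. Throughout, $\g$ denotes a standard Gaussian vector of any finite dimension, which we call the \emph{seed}.

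\paragraph{Polynomial Images of a Gaussian}
Our first result needs no smoothing, anti-concentration or non-degeneracy assumption. A degree-$r$ polynomial threshold function (PTF) is the sign of a polynomial of degree at most $r$.

\begin{theorem}[Polynomial Images]\label{thm:poly}
Let $D_\x$ be the law of $P(\g)$, where $P$ is an arbitrary unknown polynomial map of degree at most $k$ into $\R^n$. Then Boolean functions of $m$ degree-$r$ PTFs can be agnostically learned in time $n^{d}$, where $d=(m/\eps)^{m2^{O(kr)}}$. For constant $k,r,m$, the running time is $n^{\poly(1/\eps)}$.
\end{theorem}

To our knowledge, no polynomial-time algorithm was known even for one halfspace, $k=3$, and small constant $\eps$. The learner never sees the seed, and it neither learns nor inverts $P$.

The exponent has to grow with both $k$ and $1/\eps$ for SQ algorithms. Indeed, let $P$ list all monomials of degree at most $k$ in $n_0$ variables, so that $n\le(n_0+1)^k$. Halfspaces in $\x$ are then exactly the degree-$k$ PTFs in $\g$. For these, \cite{DKPZ21} gives the SQ lower bound $n_0^{\Omega(k^2/\eps^2)}=n^{\Omega(k/\eps^2)}$.

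\paragraph{A General Condition}
Theorem~\ref{thm:poly} follows from a result that only requires the marginal to be close to a conditional expectation of a polynomial image.

\begin{definition}[Dominated Distribution]\label{def:dom}
A random vector $\x\in\R^n$ is \emph{$(k,\eta)$-dominated} if there are a polynomial map $P$ of degree at most $k$ and a coupling of $\x$ with $\g$ such that, for all unit vectors $\bv$,
\[
\E[\dotp{\bv}{P(\g)}^2]\le1\qquad\text{and}\qquad \E\big[\dotp{\bv}{\x-\E[P(\g)\mid\x]}^2\big]\le\eta^2 .
\]
\end{definition}

By Jensen's inequality, the second condition holds whenever $\E[\dotp{\bv}{\x-P(\g)}^2]\le\eta^2$.

\begin{theorem}[Generic Algorithm]\label{thm:generic}
Let $k,m\in\mathbb Z_+$ and $\alpha,\eps\in(0,1/2)$, and let $\eta=(\alpha\eps/m)^{Cm}$ for a large universal constant $C$. Suppose that $D_\x$ is $(k,\eta)$-dominated. Let $\mathcal C$ consist of the Boolean functions of $m$ halfspaces $\sign(\dotp{\bv_i}{\x}-\theta_i)$ with $\|\bv_i\|=1$ and
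\[
\pr[|\dotp{\bv_i}{\x}-\theta_i|\le\alpha]\le\eps/m .
\]
Then $\mathcal C$ can be learned to error $\opt+O(\eps)$ in time $n^d$, where $d=(1/\eta)^{2^{O(k)}}$.
\end{theorem}

Note that $\eta$ does not depend on $k$. This lets us treat non-polynomial maps by truncation.

\medskip\noindent{\bf\em Applications of Theorem~\ref{thm:generic}.}
Call $\x$ \emph{$\rho$-anti-concentrated}, for $\rho\ge1$, if $\dotp{\bv}{\x}$ has density at most $\rho$ for every unit $\bv$. Adding independent noise $\mathcal N(0,\rho^{-2}\I)$ always ensures this.

\begin{theorem}[Anti-concentrated Marginals]\label{thm:apps}
Let $m$ be a constant and let $\x\sim D_\x$ be $\rho$-anti-concentrated. Under each assumption of Table~\ref{tab:apps}, Boolean functions of $m$ halfspaces can be agnostically learned in time $n^d$, for the listed $d$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
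\begin{tabular}{l p{7.3cm} l}
\hline\hline
\textbf{Family} & Assumption (for all unit $\bv$) & Exponent $d$\\
\hline\hline
(a) Convex order & $\E\varphi(\x)\le\E\varphi(P(\g))$ for all convex $\varphi$, where $\deg P\le k$ and $\E\dotp{\bv}{P(\g)}^2\le1$ & $(\rho/\eps)^{2^{O(k)}}$\\
(b) Sobolev images & $\x=F(\g)$, where $\E\|\nabla\dotp{\bv}{F}(\g)\|^2\le1$ & $\exp\exp(\poly(\rho/\eps))$\\
(c) Poincar\'e & $\Var\,\varphi(\x)\le\E\|\nabla\varphi(\x)\|^2$ for smooth $\varphi$ & $\poly(\rho/\eps)$\\
\hline
\end{tabular}
\caption{Families of marginals covered by Theorem~\ref{thm:apps}. The maps $P$ and $F$ are unknown.}
\label{tab:apps}
\end{table}

For $k=1$, family (a) consists, up to scaling, of all subgaussian distributions, by a theorem of van Handel (see~\cite{HST26}). For general $k$, it allows tails $\exp(-t^{2/k})$. Family (b) contains multivariate log-normal and Student distributions, and it allows infinite third moments. Family (c) contains, up to a universal scaling, every isotropic log-concave distribution~\cite{BKL26}. We include it to show that Definition~\ref{def:dom} is indeed a relaxation of log-concavity.

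We do not resolve the question of Klivans and Meka for all smoothed marginals. We also do not know whether every sub-exponential distribution is dominated with a dimension-free $k$.

\paragraph{Learned Features}
Our algorithm is linear regression over the following feature map. It sends an example to a polynomial in a variable $\w\in\R^n$, and the coefficients of that polynomial are the features.

\begin{theorem}[Feature Map]\label{thm:features}
Let $0<\eta\le1/2$ and $1\le R\le1/\eta$, and let $D_\x$ be $(k,\eta)$-dominated. For some $d=(1/\eta)^{2^{O(k)}}$, there is a randomized algorithm with the following behavior. Given a point $\x$ and fresh samples from $D_\x$, it runs in time $n^{O(d)}$ and outputs a complex polynomial $\Phi_\x$ of degree at most $d$. For every $\w$ with $\|\w\|\le1$,
\[
\E\big|\Phi_\x(\w)-e^{iR\dotp{\w}{\x}}\big|=O(R\eta),
\]
where the expectation is over $\x\sim D_\x$ and over the algorithm's samples and coins.
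\end{theorem}

\subsection{Overview of Techniques}

\paragraph{Weights that Depend on the Direction}
If $\dotp{\w}{\x}$ had light tails, a Taylor polynomial of $e^{iR\dotp{\w}{\x}}$ would prove Theorem~\ref{thm:features}. Discarding outliers cannot produce light tails. For instance, let $\x=\g_1\otimes\g_2\otimes\g_3$. For \emph{each} typical $\x$, the projection on a random rank-one direction behaves like a product of three Gaussians. So every example is an outlier in some directions.

We instead give each example a weight $u(\w)$ that is a polynomial in the direction. It is usually close to $1$, yet it makes $\dotp{\w}{\x}$ look bounded up to a prescribed moment. The product of $u$ with a Taylor polynomial is still a polynomial in $\w$. Its coefficients need not be polynomials in $\x$, so the obstruction of~\cite{BS15} does not apply.

To construct $u$, we approximate $\x$ by a sum of multilinear forms in Gaussian vectors, and reveal the vectors of each form one at a time. Each conditional variance is a quadratic form in $\w$, whose square root has Gaussian tails relative to the previous one. A univariate polynomial can cut off Gaussian tails, provided that high moments of the previous variance are controlled. This gives a recursion of depth $k$.

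\paragraph{Finding the Features by Duality}
The weights depend on the hidden seed, so the algorithm cannot compute them. It searches instead for any polynomials that nearly satisfy a discretization of the differential equation of $e^{i\lambda\dotp{\w}{\x}}$. This is a semidefinite program. Its dual solutions are pseudo-distributions over $\w$, and the weights show that none of them is an obstruction.

\subsection{Comparison to Prior Work}

Non-polynomial features have been used for marginals with independence or symmetry. Blais, O'Donnell and Wimmer~\cite{BOW10} handle arbitrary product distributions, including heavy-tailed ones, and small mixtures of them. Feldman and Kothari~\cite{FK15} learn disjunctions under symmetric distributions. In those works the features come from the given coordinate system, whereas our marginals have no distinguished coordinates. Diakonikolas, Kane and Ma~\cite{DKM26} improve on the running time of polynomial regression under log-concave marginals, for error $(1+c)\opt+\eps$. Chen, Li, Li and Zhang~\cite{CLLZ23} learn polynomial images of a Gaussian under structural assumptions and random perturbations of the map. Theorem~\ref{thm:poly} allows worst-case maps.

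At the level of techniques, soft outlier removal with one scalar weight per example appears in~\cite{ABL17}. Sum-of-squares certificates of moment bounds are central to~\cite{HL18,KSS18,DHPT24}. Controlling a Gaussian polynomial through a hierarchy of lower-degree polynomials, at a doubly exponential cost in the degree, is reminiscent of Kane's analysis of bounded independence~\cite{Kan11}. The duality between polynomial approximation and moment matching is used in~\cite{KM13,DKPZ21} for distributions over examples. Here the moments are those of the weight vector.

\subsection{Preliminaries}

\paragraph{Notation}
We assume $n\ge2$ and $\eps<1/2$, and we suppress polynomial dependence on the bit length of the samples. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor.

\paragraph{Sums of Squares}
For real polynomials in $\w$, we write $p\sos q$ if $q-p$ is a sum of squares (SoS). Sums and products of SoS polynomials are SoS. If a univariate polynomial $p$ is nonnegative on $\R$, then $p(t(\w))$ is SoS for every polynomial $t$. If $p$ is nonnegative on $[0,\infty)$, then $p(s)=\sigma_0(s)+s\sigma_1(s)$ with $\sigma_0,\sigma_1$ SoS. Hence $p(s(\w))$ is SoS for every SoS polynomial $s$.

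\begin{definition}[Pseudo-expectation]
Let $\cP_d$ be the set of linear functionals $\cL$ on real polynomials in $\w$ of degree at most $2d$ such that $\cL[1]=1$, $\cL[p^2]\ge0$ for $\deg p\le d$, and $\cL[(1-\|\w\|^2)p^2]\ge0$ for $\deg p<d$.
\end{definition}

The set $\cP_d$ is compact and convex, and it contains evaluation at any point of the unit ball. If $s$ is a quadratic form with $0\le s\le\|\w\|^2$, the identity $1-s^a=(1-s)\sum_{l<a}s^l$ gives
\begin{equation}\label{eq:ball}
\cL[s^a]\le1\qquad(a\le d).
\end{equation}
For a random polynomial $p$, we write $\cE[p]=\E[\cL[p]]$. This functional satisfies the Cauchy--Schwarz inequality. Let $M$ be a power of two and $\deg p_j\le d/M$. Repeated use of that inequality gives
\begin{equation}\label{eq:holder}
\cE\Big[\prod_{j=1}^Mp_j^2\Big]\le\prod_{j=1}^M\cE[p_j^{2M}]^{1/M}.
\end{equation}

\begin{definition}[Envelope]
A real polynomial $b$ of degree at most $2d$ is an \emph{envelope} of a complex polynomial $p$ if the four polynomials $b\pm\mathrm{Re}\,p$ and $b\pm\mathrm{Im}\,p$ are SoS. We let $\nu_\cL(p)$ be the infimum of $\cL[b]$ over all envelopes of $p$.
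\end{definition}

An envelope is SoS, and it satisfies $|p|\le\sqrt2\,b$ pointwise. The function $\nu_\cL$ is subadditive. For complex polynomials $p,q$ of degree at most $d$,
\begin{equation}\label{eq:product}
\nu_\cL(pq)\le\big(\cL[|p|^2]\,\cL[|q|^2]\big)^{1/2}.
\end{equation}
Indeed, $b=(\lambda^2|p|^2+\lambda^{-2}|q|^2)/2$ is an envelope of $pq$ for every $\lambda>0$, because $b+\mathrm{Re}(\zeta pq)=|\lambda\zeta p+\bar q/\lambda|^2/2$ whenever $|\zeta|=1$. For random $p,q$, it follows that $\E\nu_\cL(pq)\le(\cE[|p|^2]\,\cE[|q|^2])^{1/2}$.

\section{Outlier Removal with Polynomial Weights}

This section proves our structural result. The important point is that the scale $B$ does not depend on the order $J$ of the moment.

\begin{proposition}[Polynomial Weights]\label{prop:weights}
Let $0<\eta\le1/2$ and let $J\ge2$ be a power of two. There are numbers
\[
1\le B=B(k,\eta)\le(1/\eta)^{O(k^2)}\qquad\text{and}\qquad d=d(k,\eta,J)\le(J/\eta)^{2^{O(k)}}
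\]
for which the following holds. Every $(k,\eta)$-dominated $\x$ can be coupled with a random vector $\z$ and a random real polynomial $u(\w)$ of degree at most $d-J$ such that, for all $\cL\in\cP_d$:
\begin{enumerate}
\item $\E[(\x-\z)(\x-\z)^\top]\preceq4\eta^2\I$;
\item $\cE[u^2]\le2$ and $\cE[u^2(\dotp{\w}{\z}/B)^{2J}]\le2$;
\item $\E\nu_\cL(1-u)\le\eta$.
\end{enumerate}
\end{proposition}

We need three lemmas. Call a random vector \emph{elementary} if its second moment matrix is at most $\I$ and it equals $Y(\g_1,\dots,\g_j)$, where $0\le j\le k$, the $\g_i$ are independent standard Gaussian vectors, and $Y$ is linear in each argument.

\begin{lemma}[Decoupling]\label{lem:decouple}
There is a power of two $M\le(1/\eta)^{O(k^2)}$, depending only on $k$ and $\eta$, such that every $(k,\eta)$-dominated $\x$ can be coupled with a sum $\z$ of $M$ elementary vectors satisfying item~1 of Proposition~\ref{prop:weights}. The summands may be dependent.
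\end{lemma}

\begin{proof}
Let $T=\lceil(k+1)^2/\eta^2\rceil$. Enlarge the probability space so that $\g=T^{-1/2}\sum_{t\le T}\g_t$, with independent standard Gaussians $\g_t$. For $S\subseteq[T]$ with $|S|\le k$, let $P_S$ be the coordinatewise $L^2$-projection of $P(\g)$ onto the multilinear forms in $(\g_t)_{t\in S}$. Each $P_S$ is elementary, and distinct sets $S$ give orthogonal spaces. Put $\tilde P=\sum_SP_S$.

Fix a unit vector $\bv$, and let $p_j$ be the degree-$j$ Hermite part of $\dotp{\bv}{P}$. For $|S|=j$, Gaussian integration by parts shows that $\dotp{\bv}{P_S}$ has coefficient tensor $T^{-j/2}\nabla^jp_j$. This tensor has squared norm $T^{-j}j!\,\E[p_j^2]$. Since $\binom Tj j!\,T^{-j}\ge1-k^2/T$, we get $\E\dotp{\bv}{P-\tilde P}^2\le k^2/T$.

Now draw $T$ copies of $(\g_1,\dots,\g_T)$ that are conditionally independent given $\x$. Let $\z$ be the average of the corresponding copies of $\tilde P$. We have
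\[
\x-\z=(\x-\E[P\mid\x])+\E[P-\tilde P\mid\x]+(\E[\tilde P\mid\x]-\z).
\]
In direction $\bv$, the three terms have $L^2$-norms at most $\eta$, $k/\sqrt T$ and $1/\sqrt T$. These sum to at most $2\eta$. Finally, $\z$ is a sum of at most $T(T+1)^k$ elementary vectors, and we pad this sum with zeros.
\end{proof}

The next lemma is a standard Gaussian moment bound, in SoS form.

\begin{lemma}\label{lem:wick}
Let $\A$ be a matrix whose entries are linear forms in $\w$. For every integer $a\ge1$, we have $\E_\g\|\A\g\|^{2a}\sos(2a-1)!!\,\|\A\|^{2a}$.
\end{lemma}

\begin{proof}
By Wick's formula, the left side is a sum of $(2a-1)!!$ terms of the form $\prod_l\mathrm{tr}((\A^\top\A)^{c_l})$, with $\sum_lc_l=a$. Such a term equals $\dotp{\A^{\otimes a}}{\pi\A^{\otimes a}}$, where $\pi$ permutes the $a$ column indices in cycles of lengths $c_l$. Subtracting it from $\|\A\|^{2a}$ leaves $\frac12\|\A^{\otimes a}-\pi\A^{\otimes a}\|^2$.
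\end{proof}

Our last lemma provides a polynomial that equals $1$ at the origin and suppresses a given power. The price is a higher power with a very small coefficient.

\begin{lemma}[Univariate Cutoff]\label{lem:cutoff}
Let $a$ be a positive multiple of $2M$, and let $a'=3a(400a+1)$. There are polynomials $U,V$ of degree at most $a'/(2M)$, with $1-U(s)=sV(s)$, such that for all $s\ge0$,
\begin{align}
U(s)^{2M}\big(1+(s/8)^a\big)&\le1+2^{-a}+\big(s/(16a')\big)^{a'},\label{eq:U}\\
V(s)^{2M}&\le1+\big(s/(16a')\big)^{a'}.\label{eq:V}
\end{align}
\end{lemma}

\begin{proof}
Let $\ell=400a+1$ and $c=a/(2M)$. For $s=\ell^2\sin^2\theta\in[0,\ell^2]$, define
\[
G(s)=\frac{\sin\ell\theta}{\ell\sin\theta}=\frac1\ell\sum_{|j|\le(\ell-1)/2}\cos(2j\theta).
\]
This is a polynomial in $s$ of degree $(\ell-1)/2$, and $G(s)^2\le\min(1,1/s)$ on $[0,\ell^2]$. The bound $1-\cos(2j\theta)\le2j^2\sin^2\theta$ gives $1-G\le s/6$. Hence $1-G^2\le s/3$.

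For $y\in[0,1]$, let $W(y)=\pr[\mathrm{Bin}(2c-1,y)\ge c]$, a polynomial of degree $2c-1$. A union bound gives $W(y)\le(4y)^c$. Markov's inequality gives $1-W(y)=W(1-y)\le2(1-y)$. Set $U=W(G^2)$, which has degree at most $2c\ell$. On $[0,\ell^2]$ we have
\[
0\le U\le\min\big(1,(4/s)^c\big)\qquad\text{and}\qquad0\le1-U\le s .
\]
Thus $V=(1-U)/s$ is a polynomial. On this interval, the left sides of \eqref{eq:U} and \eqref{eq:V} lie in $[0,1+2^{-a}]$ and $[0,1]$, respectively.

Both left sides have degree at most $2a\ell+a\le a'$. By the extremal growth property of Chebyshev polynomials, they are at most $2(4s/\ell^2)^{a'}\le(8s/\ell^2)^{a'}$ for $s\ge\ell^2$. This suffices, because $\ell^2\ge384a\ell=128a'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Take $\z=\sum_{r\le M}\z_r$ from Lemma~\ref{lem:decouple}, so that item~1 holds. Set
\[
K=2^{k+1}Mk/\eta,\quad B=M\sqrt{8K},\quad a_0=MJ,\quad a_{i+1}=3a_i(400a_i+1),\quad d=4a_k .
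\]
Then $a_k\le(1203a_0)^{2^k}$, so $B$ and $d$ are as claimed. Let $U_i,V_i$ be given by Lemma~\ref{lem:cutoff} for $a=a_i$.

\emph{One summand.} Fix $r$. Write $\z_r=Y(\g_1,\dots,\g_j)$ and $t_r=\dotp{\w}{\z_r}$. Define the random quadratic forms and weights
\[
s_i=\frac1K\E[t_r^2\mid\g_1,\dots,\g_{j-i}],\qquad\pi_i=\prod_{i\le l<j}U_l(s_l)\qquad(0\le i\le j).
\]
Thus $s_0=t_r^2/K$, while $s_j$ is deterministic with $0\le Ks_j\le\|\w\|^2$. For $i<j$, multilinearity gives $s_i=\|\A\g_{j-i}\|^2$ and $s_{i+1}=\|\A\|^2$. Here $\A$ is linear in $\w$ and is determined by $\g_1,\dots,\g_{j-i-1}$, as is $\pi_{i+1}$. Lemma~\ref{lem:wick} and the bound $(2a-1)!!\le(2a)^a$ yield
\begin{equation}\label{eq:step}
\E_{\g_{j-i}}\Big[\Big(\frac{s_i}{16a_{i+1}}\Big)^{a_{i+1}}\Big]\sos\Big(\frac{s_{i+1}}8\Big)^{a_{i+1}}.
\end{equation}

Let $\beta_i=\cE[\pi_i^{2M}(1+(s_i/8)^{a_i})]$. The polynomials here have degree at most $2\sum_{l\le k}a_l\le d$. Substitute $s_i$ into \eqref{eq:U}, which gives an SoS inequality. Multiply it by the square $\pi_{i+1}^{2M}$ and apply \eqref{eq:step}. We obtain
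\[
\beta_i\le(1+2^{-a_i})\beta_{i+1}.
\]
Also, $\beta_j\le1+2^{-a_j}$ by \eqref{eq:ball}. Therefore every $\beta_i$ is at most $\prod_l(1+2^{-a_l})\le2$. In particular, $u_r=\pi_0$ satisfies
\begin{equation}\label{eq:one}
\cE[u_r^{2M}]\le2\qquad\text{and}\qquad\cE\Big[\big(u_r\,(t_r/\sqrt{8K})^{J}\big)^{2M}\Big]\le2 .
\end{equation}
We record two more bounds for $i<j$:
\begin{equation}\label{eq:two}
\cE[(V_i(s_i)\pi_{i+1})^{2M}]\le\beta_{i+1}\le2\qquad\text{and}\qquad\cE[s_i^2]\le3^k/K^2 .
\end{equation}
The first follows in the same way from \eqref{eq:V}. The second follows by iterating Lemma~\ref{lem:wick} with $a=2$ and using \eqref{eq:ball}.

\emph{All summands.} Let $u=\prod_{r\le M}u_r$. Its degree is at most $2a_k\le d-J$. By \eqref{eq:holder} and \eqref{eq:one}, we have $\cE[u^2]\le2$ and $\cE[u^2t_r^{2J}]\le2(8K)^J$ for each $r$. No independence between the summands is used here. Repeatedly squaring the inequality $(\sum_rp_r)^2\sos M\sum_rp_r^2$ gives
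\[
\dotp{\w}{\z}^{2J}\sos M^{2J-1}\sum_rt_r^{2J}.
\]
Hence $\cE[u^2\dotp{\w}{\z}^{2J}]\le2M^{2J}(8K)^J=2B^{2J}$, which is item~2.

For item~3, we telescope twice:
\[
1-u=\sum_r(1-u_r)\prod_{r'<r}u_{r'},\qquad1-u_r=\sum_{i<j}s_iV_i(s_i)\pi_{i+1}.
\]
So $1-u$ is a sum of at most $Mk$ products $s_i\cdot p$, where $p=V_i(s_i)\pi_{i+1}\prod_{r'<r}u_{r'}$. By \eqref{eq:holder}, \eqref{eq:one} and \eqref{eq:two}, we have $\cE[p^2]\le2$. Now \eqref{eq:product} gives $\E\nu_\cL(1-u)\le Mk\sqrt{2\cdot3^k}/K\le\eta$.
\end{proof}

\section{Computing the Features: Proof of Theorem~\ref{thm:features}}

Let $\delta=R\eta\le1$, and let $B$ be as in Proposition~\ref{prop:weights}. Set $H=\lceil R^2B^2/\delta\rceil$ and $\gamma=R/H$. Let $J$ be a power of two in $[8H,16H]$, and let $d=d(k,\eta,J)$. Then $1/\delta\le H\le d\le(1/\eta)^{2^{O(k)}}$. We will also use that $\E[\x\x^\top]\preceq4\I$, which is immediate from Definition~\ref{def:dom}.

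\subsection{Certificates}

\begin{definition}[Certificate]
A \emph{certificate} for a point $\x$ consists of complex polynomials $q_0,\dots,q_H$ in $\w$ of degree less than $d$, together with envelopes $b_0,\dots,b_H$ of the residuals
\[
\Delta_0=q_0-1,\qquad\Delta_j=(1-i\gamma\dotp{\w}{\x})q_j-q_{j-1}\quad(1\le j\le H).
\]
Its \emph{cost} is the SoS polynomial $b=\sum_jb_j$. For $\cL\in\cP_d$, let $c(\cL,\x)$ be the infimum of $\cL[b]$ over all certificates for $\x$.
\end{definition}

For fixed $\x$, the certificates form a convex set described by semidefinite constraints. We first show that the cost bounds the approximation error.

\begin{lemma}\label{lem:sound}
Every certificate for $\x$ satisfies, for all $\w\in\R^n$,
\[
|q_H(\w)-e^{iR\dotp{\w}{\x}}|\le\sqrt2\,b(\w)+R^2\dotp{\w}{\x}^2/(2H).
\]
\end{lemma}

\begin{proof}
For real $t$, we have
\begin{equation}\label{eq:euler}
|(1-i\gamma t)e^{ij\gamma t}-e^{i(j-1)\gamma t}|=|1-i\gamma t-e^{-i\gamma t}|\le\gamma^2t^2/2 .
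\end{equation}
Take $t=\dotp{\w}{\x}$. Since $|1-i\gamma t|\ge1$, the error $|q_j-e^{ij\gamma t}|$ increases by at most $|\Delta_j|+\gamma^2t^2/2$ at step $j$. Its initial value is $|\Delta_0|$. Summing over $j$ gives the claim.
\end{proof}

Next, we use the weights to show that no fixed pseudo-expectation forces a large cost.

\begin{lemma}\label{lem:complete}
For every $\cL\in\cP_d$, we have $\E_\x[c(\cL,\x)]\le13\delta$.
\end{lemma}

\begin{proof}
Take $\z$ and $u$ from Proposition~\ref{prop:weights}. Define
\[
T_j(t)=\sum_{l\le J-2}\frac{(ij\gamma t)^l}{l!},\qquad q_j=u\,T_j(\dotp{\w}{\z}).
\]
Since $j\gamma\le R$ and $J-1\ge6RB$, for all real $t$ we have
\[
|T_j(t)-e^{ij\gamma t}|\le\frac{(R|t|)^{J-1}}{(J-1)!}\le2^{1-J}|t/B|^{J-1}.
\]
Let $\omega(t)=\max(1,|t/B|^J)$ and $\phi_j(t)=(1-i\gamma t)T_j(t)-T_{j-1}(t)$. Using \eqref{eq:euler} and $\gamma B\le1$, we get
\[
|T_j(t)|\le2\omega(t),\qquad|\phi_j(t)|\le(\gamma^2B^2+6\cdot2^{-J})\,\omega(t)\le(2\delta/H)\,\omega(t).
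\]
Square these bounds and use $\omega^2\le1+(t/B)^{2J}$. The results are inequalities between univariate polynomials, so they hold in the SoS order after we substitute $t=\dotp{\w}{\z}$. Item~2 of Proposition~\ref{prop:weights} then gives
\[
\cE[|q_j|^2]\le16,\qquad\cE[|u\,\phi_j(\dotp{\w}{\z})|^2]\le(4\delta/H)^2 .
\]
Item~1 gives $\cE[\dotp{\w}{\x-\z}^2]\le4\eta^2$. For $j\ge1$, the residual is
\[
\Delta_j=u\,\phi_j(\dotp{\w}{\z})-i\gamma\dotp{\w}{\x-\z}\,q_j .
\]
By \eqref{eq:product}, we have $\E\nu_\cL(\Delta_j)\le4\delta/H+8\gamma\eta=12\delta/H$. By item~3, $\E\nu_\cL(\Delta_0)\le\delta$. Finally, $c(\cL,\x)\le\sum_j\nu_\cL(\Delta_j)$ for every outcome of $(\z,u)$, and the lemma follows.
\end{proof}

\subsection{The Semidefinite Program}

Given points $\x_1,\dots,\x_N$, consider the convex program
\[
(\ast)\qquad\text{minimize}\quad\max_{\cL\in\cP_d}\ \frac1N\sum_{l=1}^N\cL[b^{(l)}]\quad\text{over certificates for $\x_1,\dots,\x_N$},
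\]
where $b^{(l)}$ is the cost of the $l$-th certificate. The program refers neither to $P$ nor to the seed. It can be solved deterministically to additive accuracy $\delta$ in time $\poly(N,n^d)$; see Appendix~\ref{app:solve}.

\begin{lemma}\label{lem:value}
For some $N=n^{O(d)}$ and i.i.d.\ points $\x_l\sim D_\x$, the expected value of $(\ast)$ is $O(\delta)$.
\end{lemma}

\begin{proof}
The objective is bilinear and $\cP_d$ is compact. By the minimax theorem, the value of $(\ast)$ equals $\max_\cL\frac1N\sum_lc(\cL,\x_l)$. We reduce this maximum to a finite set.

Let $\kappa\le(n+1)^{2d}$ be the dimension of $\cP_d$, and let $\cL_0$ be its centroid. By the Minkowski--Radon inclusion, $\cL_0-(\mathcal M-\cL_0)/\kappa\in\cP_d$ for all $\mathcal M\in\cP_d$. Hence $\mathcal M\le(\kappa+1)\cL_0$ on SoS polynomials.

Let $\theta=1/(\kappa+2)$. Choose a maximal set $S\subseteq\cP_d$ such that the bodies $(1-\theta)\cL'+\theta\cP_d$, for $\cL'\in S$, are disjoint. They lie in $\cP_d$, so $|S|\le\theta^{-\kappa}$ by volume. By maximality, each $\cL\in\cP_d$ satisfies
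\[
(1-\theta)\cL+\theta\mathcal M=(1-\theta)\cL'+\theta\mathcal M'
\]
for some $\cL'\in S$ and $\mathcal M,\mathcal M'\in\cP_d$. Thus $\cL\le\cL'+\cL_0$ on SoS polynomials. Costs are SoS, so $c(\cL,\x)\le2c((\cL'+\cL_0)/2,\x)$ for every $\x$. It therefore suffices to consider the $|S|$ fixed functionals $(\cL'+\cL_0)/2\in\cP_d$.

The choice $q_0=\dots=q_H=1$ shows that $0\le c(\cL,\x)\le R\|\x\|$. With $\Lambda=4R^2n/\delta$, we get
\[
c(\cL,\x)\le\min(c(\cL,\x),\Lambda)+R\|\x\|\,\mathbf 1\{R\|\x\|>\Lambda\}.
\]
The last term does not depend on $\cL$, and its mean is at most $R^2\E\|\x\|^2/\Lambda\le\delta$. For the first term, we use Lemma~\ref{lem:complete} and Hoeffding's inequality. The expected maximum of the $|S|$ empirical averages is at most $13\delta+\Lambda\sqrt{\ln|S|/(2N)}$. This is at most $14\delta$ for some $N=n^{O(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
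Given $\x$, draw $N-1$ samples from $D_\x$ and insert $\x$ among them at a uniformly random position $l$. Solve $(\ast)$, and let $\Phi_\x$ be the polynomial $q_H$ of the $l$-th certificate.

If $\x\sim D_\x$, the resulting list is i.i.d.\ and is independent of $l$. Fix $\w$ with $\|\w\|\le1$. Evaluation at $\w$ belongs to $\cP_d$, so Lemma~\ref{lem:value} gives
\[
\E[b^{(l)}(\w)]=\E\Big[\frac1N\sum_{l'}b^{(l')}(\w)\Big]=O(\delta).
\]
Moreover, $R^2\E[\dotp{\w}{\x}^2]/(2H)\le2\delta$. Lemma~\ref{lem:sound} completes the proof.
\end{proof}

\section{The Learning Algorithm: Proof of Theorem~\ref{thm:generic}}

We first approximate the target by a combination of exponentials.

\begin{lemma}\label{lem:trig}
In the setting of Theorem~\ref{thm:generic}, there is an integer $A=\poly(m/(\alpha\eps))$ such that the following holds. For each $f\in\mathcal C$, there is a finite sum $F(\x)=\sum_\xi c_\xi e^{i\dotp{\xi}{\x}}$ with $\|\xi\|\le mA$ for all $\xi$, with $\sum_\xi|c_\xi|\le(2A+2)^m$, and with $\E|f(\x)-F(\x)|=O(\eps)$.
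\end{lemma}

\begin{proof}
Let $\ell=2\sqrt{m/\eps}$ and $A=\lceil\ell m/(\alpha\eps)\rceil$. Extend $\sign(t-\theta_j)$ periodically from $[-2\ell,2\ell)$, and let $F_j$ be its Fej\'er mean of order $A$. Then $F_j$ takes values in $[-1,1]$. It has $2A+1$ Fourier coefficients, each of modulus at most $1$, at frequencies in $[-A,A]$.

The Fej\'er kernel has mass $O(\ell/(A\alpha))=O(\eps/m)$ outside $[-\alpha,\alpha]$. Hence $F_j(t)$ is within $O(\eps/m)$ of $\sign(t-\theta_j)$ whenever $|t|\le\ell$ and $|t-\theta_j|>\alpha$. For $t=\dotp{\bv_j}{\x}$, these conditions fail with probability at most $2\eps/m$.

Let $F$ be the multilinear extension of the outer Boolean function of $f$, evaluated at the values $F_j(\dotp{\bv_j}{\x})$. The extension is $1$-Lipschitz in each variable on $[-1,1]^m$, and its coefficients have modulus at most $1$. All three claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
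Apply Theorem~\ref{thm:features} with $R=mA$. We view $\Phi_\x$ as a real vector of dimension $n^{O(d)}$. Fix $f\in\mathcal C$ with error at most $\opt+\eps$, and consider the linear functional $\psi^*(q)=\mathrm{Re}\sum_\xi c_\xi\,q(\xi/R)$. By Lemma~\ref{lem:trig} and the choice of $\eta$,
\begin{equation}\label{eq:approx}
\E|f(\x)-\psi^*(\Phi_\x)|\le O(\eps)+(2A+2)^m\,O(R\eta)=O(\eps).
\end{equation}

We now run the regression of~\cite{KKMS08} on these features. Draw $n^{O(d)}$ labeled examples, and compute $\Phi_\x$ for each one with independent randomness. This gives i.i.d.\ pairs $(\Phi_\x,y)$. By linear programming, find a linear functional $\psi$ that minimizes the empirical mean of $|y-\psi(\Phi_\x)|$. Then choose $\tau$ to minimize the empirical error of $\sign(\psi(\Phi_\x)-\tau)$.

A uniformly random $\tau\in[-1,1]$ misclassifies a pair with probability at most $|y-\psi(\Phi_\x)|/2$. So the empirical error is at most half the empirical mean of $|y-\psi^*(\Phi_\x)|$. By the triangle inequality, this is at most the empirical error of $f$ plus half the empirical mean of $|f(\x)-\psi^*(\Phi_\x)|$. By Hoeffding's inequality, Markov's inequality and \eqref{eq:approx}, the total is at most $\opt+O(\eps)$ with probability $0.98$. Halfspaces in feature space have VC dimension $n^{O(d)}$. Thus, with probability $0.97$, the true error $\bar e$ is also at most $\opt+O(\eps)$.

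The error $\bar e$ is an average over the randomness of $\Phi$, which consists of $N-1$ unlabeled points and a position. By Markov's inequality, a random fixing of this data has error at most $\bar e+\eps$ with probability at least $\eps/2$. We try $O(1/\eps)$ fixings and keep the best one on $\poly(1/\eps)$ fresh examples. With overall probability $0.95$, this gives a deterministic hypothesis with error $\opt+O(\eps)$ that can be evaluated in time $n^{O(d)}$.
\end{proof}

\section{Applications to Explicit Families of Marginals}

In each application, we rescale $\eps$ by a constant to obtain error $\opt+\eps$.

\subsection{Polynomial Images: Proof of Theorem~\ref{thm:poly}}

We use two standard facts about a polynomial $p$ of degree at most $j$. The first is hypercontractivity, $\E[p(\g)^4]\le9^j\E[p(\g)^2]^2$. The second is the Carbery--Wright inequality~\cite{CW01}: if $\E[p(\g)^2]=1$, then $\pr[|p(\g)|\le\alpha]=O(j\alpha^{1/j})$.

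Let $\x'\in\R^{n'}$, with $n'\le(n+1)^r$, list all monomials in $\x$ of degree at most $r$. It is a polynomial image of $\g$ of degree at most $j=kr$, and PTFs in $\x$ are homogeneous halfspaces in $\x'$. Let $\Sigma=\E[\x'\x'^\top]$, and let $\hat\Sigma$ be its empirical version from $N_0$ samples. Almost surely, $\x'$ lies in the range of $\Sigma$. On that range, hypercontractivity gives
\[
\E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\I\|^2\le9^jn'^2/N_0 .
\]
So $O(9^jn'^2)$ samples ensure $\Sigma/2\preceq\hat\Sigma\preceq3\Sigma/2$ with probability $0.99$.

Restrict to the range of $\hat\Sigma$ and set $\x''=(2\hat\Sigma)^{-1/2}\x'$. Its second moment matrix lies between $\I/3$ and $\I$, so $\x''$ is $(j,0)$-dominated. Each PTF in $\x$ is almost surely either constant or equal to $\sign(\dotp{\bv}{\x''})$ for a unit vector $\bv$. By the Carbery--Wright inequality, $\pr[|\dotp{\bv}{\x''}|\le\alpha]\le\eps/m$ for $\alpha=(\eps/(C'jm))^j$, where $C'$ is a universal constant. Theorem~\ref{thm:generic} now gives the exponent $(m/\eps)^{m2^{O(kr)}}$. \qed

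\subsection{Anti-concentrated Marginals: Proof of Theorem~\ref{thm:apps}}

If we divide $\x$ by $\lambda\ge1$, then every halfspace satisfies the condition of Theorem~\ref{thm:generic} with $\alpha=\eps/(2m\rho\lambda)$. It remains to verify domination. In cases (b) and (c) the covariance is at most $\I$. After subtracting the empirical mean of $O(n)$ samples, we may assume in those cases that $\mu=\E\x$ has norm at most $1$. This step fails with probability at most $0.01$.

\paragraph{(a) Convex Order}
By Strassen's theorem~\cite{Str65}, the assumption gives a coupling with $\E[P(\g)\mid\x]=\x$. Hence $\x$ is $(k,0)$-dominated, and we take $\lambda=1$.

\paragraph{(b) Sobolev Images}
Take $\lambda=2$, which determines $\alpha$ and $\eta=\poly(\eps/\rho)$. Let $P$ be the Hermite expansion of $F/2$, truncated at degree $k$. For unit $\bv$, we have $\E\dotp{\bv}{P}^2\le\E\dotp{\bv}{F/2}^2\le1$. A function $p$ with Hermite parts $p_j$ satisfies $\E\|\nabla p\|^2=\sum_jj\E[p_j^2]$. Therefore $\E\dotp{\bv}{F/2-P}^2\le1/k$, and $\x/2$ is $(k,\eta)$-dominated for $k=\lceil\eta^{-2}\rceil$.

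\paragraph{(c) Poincar\'e Distributions}
We apply a forward--backward decomposition, in the spirit of Lyons and Zheng~\cite{LZ88}, to the following Gibbs sampler. Let $\x_0=\x$. Given $\x_l$, let $\mathbf y_l=\x_l+\g_l$ for a fresh Gaussian $\g_l$. Then draw $\x_{l+1}$ from the law of $\x$ conditioned on $\x+\g=\mathbf y_l$.

We recall the proof that this chain has a spectral gap (cf.~\cite{CCSW22}). For bounded $\varphi$, let $Q\varphi(\x)=\E_\g\varphi(\x+\g)$. Then $\nabla Q\varphi(\x)=\E_\g[\g\,\varphi(\x+\g)]$, so Bessel's inequality gives $\|\nabla Q\varphi(\x)\|^2\le\Var_\g\,\varphi(\x+\g)$. By the Poincar\'e inequality and the law of total variance,
\[
\Var\,Q\varphi(\x)\le\Var\,\varphi(\x+\g)-\Var\,Q\varphi(\x).
\]
Hence the transition operator $QQ^*$ has norm at most $1/2$ on mean-zero functions. In particular, $\E[\x_j\mid\x]$ has covariance at most $4^{-j}\I$.

The sequence $(\x_0,\mathbf y_0,\dots,\mathbf y_{j-1},\x_j)$ has the same law as its reversal. So the vectors $\g_l'=\mathbf y_l-\x_{l+1}$ are also i.i.d.\ standard Gaussians, and
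\[
\x_0-\x_j=\sum_{l<j}\g_l'-\sum_{l<j}\g_l .
\]
Let $\g$ be $j^{-1/2}\sum_l\g_l'$ or $-j^{-1/2}\sum_l\g_l$, according to an independent fair coin. Then $\g$ is a standard Gaussian, and
\[
\x-\E[\mu+2\sqrt j\,\g\mid\x]=\E[\x_j\mid\x]-\mu .
\]
Thus $\x/\lambda$ is $(1,2^{-j})$-dominated for $\lambda=\sqrt{1+4j}$. If $j$ is a large enough constant multiple of $\log(\rho/\eps)$, then $2^{-j}\le\eta=\poly(\eps/\rho)$. \qed

\subsection{Examples of Sobolev Images}

The following distributions satisfy assumption (b) after a dimension-free rescaling. The assumption is preserved by unknown rotations.

\paragraph{Gaussian Copulas}
Let $x_j=\varphi_j(y_j)$, where $\mathbf y\sim\mathcal N(0,\Sigma)$ has unit variances and $\Sigma\preceq\kappa\I$. Then $\E\|\nabla\dotp{\bv}{F}\|^2\le\kappa\max_j\E[\varphi_j'(y_j)^2]$. This allows log-normal coordinates, and Pareto coordinates of any tail index greater than $2$.

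In the log-normal case, anti-concentration is automatic when also $\Sigma\succeq\I/\kappa$. Write $\mathbf y=\mathbf y'+\g/\sqrt\kappa$ with independent summands. Given $\mathbf y'$, the variable $\dotp{\bv}{\x}$ is a combination of i.i.d.\ variables of bounded density, with coefficients $v_je^{y_j'}$. By~\cite{RV15}, its density is at most $O_\kappa(1)$ divided by the Euclidean norm of these coefficients. By Jensen's inequality, this is at most $O_\kappa(1)\sum_jv_j^2e^{-y_j'}$, which has bounded expectation.

\paragraph{Student Distributions}
Let $\x=\varphi(g_0)\g$, where $g_0$ is an independent scalar Gaussian and $\varphi>0$. Then $\E\|\nabla\dotp{\bv}{F}\|^2=\E[\varphi^2+\varphi'^2]$, and every unit projection has density at most $\E[1/\varphi]$. For the multivariate Student distribution with more than two degrees of freedom, both quantities are finite with $\varphi$ monotone.

\appendix

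\section{Omitted Background}

\subsection{Polynomials Fail for the Cube of a Gaussian}\label{app:cube}

The following is a version of Stieltjes' classical example. Let $g$ be a scalar Gaussian, let $x=g^3$, and let $\chi=\sign(g)\cos(\sqrt3g^2/2-\pi/6)$. For even $j$, we have $\E[\chi x^j]=0$ by symmetry. For odd $j$, the integral $\int_0^\infty t^{3j}e^{-(1-i\sqrt3)t^2/2}\,dt$ has argument $\pi j/2+\pi/6$, so again $\E[\chi x^j]=0$. Since $|\chi|\le1$, every polynomial $p$ satisfies
\[
\E|\sign(x)-p(x)|\ge\E[\chi\,\sign(x)]=\mathrm{Re}\big(e^{-i\pi/6}(1-i\sqrt3)^{-1/2}\big)=1/\sqrt2 .
\]

\subsection{Solving the Program $(\ast)$}\label{app:solve}

The variables of $(\ast)$ are the $Nn^{O(d)}$ coefficients of the polynomials $q_j$ and $b_j$. Testing feasibility and evaluating the objective are semidefinite programs of that size. To apply the ellipsoid method~\cite{GLS88}, we need an interior point and an outer radius.

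For the first, take every $q_j=1$, and take each envelope to be a large multiple of $\sum_{|\beta|\le d}\w^{2\beta}$. This polynomial is interior to the SoS cone.

For the second, consider the uniform measure on the unit ball, whose expectation belongs to $\cP_d$. Its moment matrix is rational and positive definite, with bit size $n^{O(d)}$. Hence its least eigenvalue is at least $2^{-n^{O(d)}}$. A bound on the objective therefore bounds the coefficients of the SoS polynomials $b_j$, up to a factor $N2^{n^{O(d)}}$. It then bounds the residuals and, as in Lemma~\ref{lem:sound}, the values of the $q_j$ on the ball. This in turn bounds their coefficients. The logarithms of all these bounds are polynomial in $N$, $n^d$ and the input length.

\end{document}
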